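# Assessing Safety-Critical Systems from Near Misses: The Exact Worst Case for Independent Factors and Self-Bounding Severity Grades

Claude

*Autonomous unpublished manuscript*

## Abstract

**Context**: Demonstrating an accident probability $p$ per mile from accident counts takes on the order of $1/p$ miles. Near misses are more frequent, but inference from them usually needs an assumed accident ratio or a fitted tail.

**Objective**: We seek the largest accident probability compatible with a given near-miss probability, under assumptions on causal structure alone. Autonomous Vehicles (AVs) are our example.

**Method**: Each mile is described by any number of independent factors with unknown distributions, and has an integer severity grade. We assume that one factor can change the grade by at most one, and that at grade $j$ at most $j$ factors could individually lower it. For such *self-bounding* grades we prove a sharp isoperimetric inequality.

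**Results**: Under these assumptions the worst case is Poisson. If grade $a\ge1$ is reached no more often than by a Poisson variable, the same holds at every higher grade. Up to limits, there is no other restriction on the grade distribution. Suppose also that accidents need grade $b>a$, that miles are independent and identically distributed, and that at least a known fraction of the miles reaching grade $a$ are flagged. We then obtain the exact number of flag-free miles needed, which is of order $p^{-a/b}$. We also obtain the exact conservative posterior confidence, and the cost of hidden operating regimes whose probabilities have a known lower bound.

**Conclusion**: Near misses can reduce the exponent in the cost of a safety demonstration. If independence or either condition on the grade is dropped altogether, the gain disappears.

## 1. Introduction

The reliability required of many safety-critical systems is too high to be demonstrated by counting their failures [1, 2]. AVs are a prominent case. Showing with 95% confidence that an AV matches the human fatality rate takes 275 million fatality-free miles [3].

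Zhao, Salako, Strigini, Robu and Flynn [4] approach this problem with Conservative Bayesian Inference (CBI). The assessor states only what can be justified, and reports the worst conclusion consistent with it. Prior knowledge then helps, but the mileage remains of order $1/p$ whenever the prior confidence falls short of the required confidence.

The same authors examine the most plentiful evidence about AVs, namely disengagements and other near misses [4, Sec. 6]. They value it as a source of learning, but warn against reading its frequency as a measure of safety. A sound argument from near misses must:

*a) link near misses to accidents without assuming their ratio.* That ratio can change whenever the software does, and measuring it needs accident data.

*b) avoid fitting a distribution.* A convenient tail model adds unjustified assumptions, just as a convenient prior does.

*c) tolerate imperfect observation.* Safety drivers and monitors miss some dangerous situations and report some harmless ones.

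This paper takes the worst case over the *causal structure* linking near misses to accidents. The factors, their distributions and the combinations that cause accidents are arbitrary, subject to the assumptions of Section 2. The contributions are:

*1)* For self-bounding integer grades of independent factors, we find the exact worst case, and characterise all possible grade distributions up to limits (Theorem 1). This is also a result in probability theory. For integer-valued functions, it replaces the exponential bounds of Talagrand [5] and of Boucheron, Lugosi and Massart [6] by an exact comparison of tails.

*2)* We allow missed detections, false alarms and hidden operating regimes, given lower bounds on the detection and regime probabilities. For independent, identically distributed (i.i.d.) miles, we derive the exact test mileage and the exact CBI claim (Theorem 2).

*3)* We show that none of the three assumptions behind Theorem 1 can simply be removed (Proposition 1).

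Section 2 gives the model. Sections 3 and 4 state the theorems, with numerical examples. Section 5 discusses ways to misuse near-miss data, and Sections 6 and 7 cover related work and conclusions. The theorems are proved in the appendices.

## 2. Operational testing & severity grades

A mile, or any other demand, is described by factors $X=(X_1,\dots,X_d)$. These might be the state of a sensor, the lighting, or the action of another road user. The number $d$ is finite but arbitrary, and each factor takes values in an arbitrary space. All sets and functions below are assumed measurable, which is automatic for discrete factors.

The mile has a *grade* $Z=Z(X)\in\{0,1,2,\dots\}$. Call factor $v$ *critical* at $x$ if changing $x_v$ alone can lower the grade. We assume:

- **A0.** The factors are independent.
- **A1.** Changing one factor changes $Z$ by at most one.
- **A2.** At every $x$, at most $Z(x)$ factors are critical.

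A1 and A2 say that $Z$ is self-bounding in the sense of [6]. No monotonicity is required.

Fix integers $1\le a<b$. An accident of the unsupervised vehicle requires $Z\ge b$. A mile with $Z\ge a$ is a *near miss*, so accidents count as near misses. Two constructions guarantee A1 and A2.

*a) Scenario grades.* A scenario is a list of conditions, each on a different factor. Given any collection of scenarios, let $Z(x)$ be the largest number of conditions that $x$ meets within one scenario. A1 is immediate. For A2, fix a maximising scenario: a critical factor must be among the $Z(x)$ factors meeting its conditions. This covers every fault tree whose minimal cut sets have at least $b$ events, however the cut sets overlap.

*b) Replay grades.* Suppose each accident is forced by at most $b$ factors, meaning that fixing those factors produces an accident whatever the others do. Small interaction orders have been reported for conventional software [7]. Let $D(x)$ be the fewest factors that must change to turn $x$ into an accident, and put
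$$Z(x)=\max\{0,\ b-D(x)\}.$$
A near miss is then a logged mile that becomes an accident when at most $b-a$ factors are altered.

Again A1 is immediate. For A2, suppose $Z(x)>0$, and take a nearest accident $x'$ with forcing set $S$. The points $x$ and $x'$ disagree on exactly $D(x)$ factors of $S$, so they agree on at most $Z(x)$ factors of $S$. Only those can be critical.

The second construction does not assume that accidents need many causes. If $b-a$ factors can force an accident, then every mile is a near miss and no claim results.

## 3. The worst case for independent factors

### 3.1. The possible grade distributions

For $j\ge1$, write
$$Q_j(\lambda)=\sum_{i\ge j}e^{-\lambda}\frac{\lambda^i}{i!},\qquad Q_j(\infty)=1 .$$
Each $Q_j$ is an increasing bijection from $[0,\infty]$ to $[0,1]$. Define $\lambda_j$ by
$$Q_j(\lambda_j)=\Pr(Z\ge j).$$
Thus $\lambda_j$ is the mean of the Poisson variable that reaches $j$ exactly as often as $Z$ does.

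**Theorem 1.** *Under A0–A2,*
$$\lambda_1\ge\lambda_2\ge\lambda_3\ge\cdots. \tag{1}$$
*Conversely, for every non-increasing sequence $(\lambda_j)$ in $[0,\infty]$, there are scenario grades $Z^{(d)}$ of $d$ independent factors such that $\Pr(Z^{(d)}\ge j)\to Q_j(\lambda_j)$ for every $j$ as $d\to\infty$.*

*Moreover, for $0<q<1$, the supremum of $\Pr(Z\ge b)$ over all models satisfying A0–A2 and $\Pr(Z\ge a)=q$ is*
$$\Phi(q):=Q_b\big(Q_a^{-1}(q)\big). \tag{2}$$

The proof is in Appendix A. As $q\to0$,
$$\Phi(q)\sim\frac{(a!\,q)^{b/a}}{b!}. \tag{3}$$
For example, with $a=2$ and $b=4$, a near-miss probability of $10^{-4}$ implies an accident probability below $1.7\times10^{-9}$.

By the converse, the frequencies of grades below $a$ cannot improve (2). They can test the assumptions, since a violation of (1) refutes them.

### 3.2. A consequence for expected losses

**Corollary 1.** *Under A0–A2, let $N$ be Poisson with mean $\mathbb EZ$. Then $\mathbb E\varphi(Z)\le\mathbb E\varphi(N)$ for every convex function $\varphi$.*

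*Proof.* By A1, $Z$ is bounded. The differences $\Pr(Z\ge j)-\Pr(N\ge j)$, $j\ge1$, sum to zero. By (1), once one is non-positive, so are all later ones. Every tail sum is therefore non-positive, which says that $\mathbb E(Z-i)_+\le\mathbb E(N-i)_+$ for all integers $i\ge0$. On the non-negative integers, a convex function is an affine function plus a non-negative combination of these hinge functions. ∎

Taking $\varphi(z)=e^{sz}$ recovers the inequality of [6] for integer-valued functions.

## 4. Assessment with imperfect supervision and hidden regimes

### 4.1. Classical and CBI claims

We now relax the model in two ways.

- *Hidden regimes.* Each mile belongs to a random, unobserved regime, such as a type of weather, that may affect all the factors together. A0 need hold only within each regime. Every regime has probability at least $w$, where $w\in(0,\tfrac12]\cup\{1\}$.
- *Imperfect flags.* A driver, monitor or replay tool flags some miles. We assume $\Pr(\text{flag and }Z\ge a)\ge\gamma\Pr(Z\ge a)$, with $0<\gamma\le1$. Which near misses are overlooked may depend on their causes and severity. False alarms are unrestricted.

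Let $\mathcal M$ be the class of all such models for given $a,b,\gamma,w$. For a model in $\mathcal M$, let $\Pi$ be the accident probability per mile and $Y$ the flag probability. Successive miles are i.i.d., as in [3, 4].

For a target $0<p<w$, put
$$y_p=\gamma w\,\Phi^{-1}(p/w). \tag{4}$$

**Theorem 2.** *For the class $\mathcal M$:*

*(i) For $0<y<\gamma w$, the supremum of $\Pi$ subject to $Y=y$ is $w\,\Phi(y/(\gamma w))$. A flag probability $y\in[0,1]$ guarantees $\Pi\le p$ if and only if $y\le y_p$.*

*(ii) Let $0<\alpha<1$. There is a test on $n$ miles that accepts every flag-free record, and accepts with probability at most $\alpha$ whenever $\Pi>p$, if and only if*
$$n\ge\frac{\ln\alpha}{\ln(1-y_p)}. \tag{5}$$

*(iii) Let $0\le y_l\le\epsilon<y_p$ and $0<\theta<1$. Consider all priors on $\mathcal M$ with $\Pr(Y\le\epsilon)=\theta$ and $\Pr(Y\ge y_l)=1$. After $K$ flags in $n$ miles, the infimum of the posterior probability of $\Pi\le p$, over those priors under which these data are possible, is*
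$$\frac{\theta L_1}{\theta L_1+(1-\theta)L_2}. \tag{6}$$
*Here $L(y)=y^K(1-y)^{n-K}$, $L_1=\min\{L(y_l),L(\epsilon)\}$ and $L_2=L(\max\{y_p,K/n\})$.*

The proof is in Appendix B. Expression (6) is the CBI formula of [4, Theorem 1], with the accident target $p$ replaced by the flag target $y_p$. The prior knowledge it needs now concerns flags rather than accidents.

As $p\to0$ with the other parameters fixed, the mileage (5) is asymptotic to
$$\frac{a!\,\ln(1/\alpha)}{\gamma\,w^{1-a/b}\,(b!\,p)^{a/b}}.$$
So fixed $\gamma$ and $w$ affect the constant but not the exponent.

### 4.2. Numerical examples

We use the two fatality rates in [4]: the human rate of $1.09\times10^{-8}$ per mile, and a goal one hundred times smaller. The values of $a,b,\gamma,w$ are illustrations, not estimates for any vehicle.

**Q1: How many flag-free miles support a claim with 95% confidence?**

Table 1 evaluates (5).

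| Evidence | $p=1.09\times10^{-8}$, $\gamma=w=1$ | $p=1.09\times10^{-10}$, $\gamma=w=1$ | $p=1.09\times10^{-10}$, $\gamma=0.5$, $w=0.01$ |
|---|---|---|---|
| Accidents only, all observed | $2.75\times10^{8}$ | $2.75\times10^{10}$ | $2.75\times10^{10}$ |
| $a=5,\ b=6$ | $6.6\times10^{6}$ | $3.0\times10^{8}$ | $1.3\times10^{9}$ |
| $a=3,\ b=4$ | $1.6\times10^{6}$ | $4.9\times10^{7}$ | $3.1\times10^{8}$ |
| $a=4,\ b=6$ | $1.9\times10^{5}$ | $4.0\times10^{6}$ | $3.8\times10^{7}$ |
| $a=2,\ b=4$ | $1.2\times10^{4}$ | $1.2\times10^{5}$ | $2.4\times10^{6}$ |

*Table 1: Event-free miles needed for 95% classical confidence.*

The shorter tests ask more of the vehicle, since it must avoid flags as well as accidents.

**Q2: What if some miles are flagged?**

By Theorem 2(i), it suffices that an upper confidence limit for $Y$ is at most $y_p$. For the bottom-right entry of Table 1, $y_p\approx1.27\times10^{-6}$. A record with 43 flags then supports the claim if it covers about $4.4\times10^7$ miles.

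## 5. Potential fallacies in using near-miss data

*a) Extrapolating a constant ratio between grades.* This can be optimistic even under A0–A2. Take $\lambda_1=1$ and $\lambda_j=0.02272$ for $j\ge2$, which Theorem 1 allows in the limit. Grades 1 and 2 are reached with probabilities $0.632$ and $2.54\times10^{-4}$. Continuing that ratio predicts $4.1\times10^{-11}$ at grade 4. The actual value is $1.09\times10^{-8}$, about 265 times larger.

*b) Relying on only some of the assumptions.* It is tempting to think that A1, a form of defence in depth, is enough. It is not.

**Proposition 1.** *If any one of A0, A1 and A2 is dropped, the supremum in (2) becomes $q$.*

*Proof.* The supremum cannot exceed $q$. Without A0, take $b$ copies of the same Bernoulli$(q)$ variable and let $Z$ be their sum. Without A1, take one such variable and multiply it by $b$.

Without A2, let $S$ be a sum of $2m$ independent Bernoulli$(s_m)$ variables, and put $Z=(S-m)_+$. Choose $s_m$ so that $\Pr(Z\ge a)=q$. The law of large numbers forces $s_m\to\frac12$, so the largest point probability of $S$ tends to zero. Hence $\Pr(Z\ge b)\to q$. ∎

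*c) Ignoring rare common causes.* As $w$ decreases to $y/\gamma$, the bound in Theorem 2(i) rises to $y/\gamma$, and the gain is lost. A regime much rarer than $1/n$ will probably not occur in $n$ miles. Road data therefore cannot exclude it, and it needs a separate argument.

## 6. Related work

CBI originates with Bishop et al. [8]. Since [4], it has been extended to dependent tests [9], changed operating contexts [10] and continually learning software [11]. These works optimise over priors for a sequence of successes and failures. Our optimisation is over the mechanism within one demand, and Theorem 2(iii) combines the two.

Åsljung et al. [12] extrapolate from near collisions by extreme value theory, which fits a tail model. Shalev-Shwartz et al. [13] question whether a relation between near misses and accidents persists in rare cases. Arguments from redundant subsystems are limited by dependence between their failures [14, 15]. Our hidden regimes play the role of the varying input difficulty in [14].

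The closest mathematical results are Talagrand's inequality for configuration functions [5, Sec. 7], the self-bounding inequality of [6], and its extension in [16]. These give exponential bounds about a median or mean. When grades below $a$ are common, their bounds at grade $b$ do not tend to zero with $\Pr(Z\ge a)$.

The exponent in (3) has precedents:

- Lovász's form of the Kruskal–Katona theorem [17] gives the same leading expression for *numbers* of combinations, rather than for the probability that at least one occurs.
- Finner's inequality [18] gives the exponent $b/a$ when there are exactly $b$ factors.
- The van den Berg–Kesten inequality [19] gives the exponent $\lfloor b/a\rfloor$ for fault trees.

Exact comparisons with the Poisson law are classical for sums of independent Bernoulli variables [20]. We know of no earlier result giving (1) for general self-bounding functions, or for configuration functions.

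Proposition 2 below is an isoperimetric inequality of the kind studied by Talagrand [21]. The idea of strengthening such an inequality with a term for each coordinate, and then treating one coordinate at a time, comes from [5] and from Bobkov [22]. The comparison counts and the variational argument used here are, to our knowledge, new.

## 7. Conclusions & future work

For self-bounding grades of independent factors, the exact worst-case relation between near misses and accidents is that of a Poisson count. With i.i.d. miles and known lower bounds on detection and regime probabilities, the required flag-free mileage falls from order $1/p$ to order $p^{-a/b}$.

These results do not establish that any present AV satisfies the assumptions. An assessor must still justify the choice of factors, the value of $b$, and the bounds $\gamma$ and $w$. A raw disengagement count does not do this.

Useful next steps are:

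*(i)* an exact inequality for real-valued safety margins;

*(ii)* other forms of dependence between factors;

*(iii)* methods for establishing $\gamma$ for replay tools.

## Appendix A. Statement and proof of Theorem 1

**Problem**: For an integer $k\ge1$ and $0<\lambda<\infty$, maximise $\Pr(Z\ge k+1)$ subject to A0–A2 and $\Pr(Z\ge k)\le Q_k(\lambda)$.

**Solution**: The supremum is $Q_{k+1}(\lambda)$. The upper bound follows from a more general statement.

**Proposition 2.** *Let $X_1,\dots,X_d$ be independent. Let $A,B_0,B_1,\dots,B_d$ be sets of outcomes such that:*

- *$A\subseteq B_v\subseteq B_0$ for $v=1,\dots,d$;*
- *membership of $B_v$ does not depend on $x_v$, for $v=1,\dots,d$;*
- *every point of $B_0$ lies outside at most $k$ of $B_1,\dots,B_d$.*

*If $\Pr(B_0)\le Q_k(\lambda)$, then $\Pr(A)\le Q_{k+1}(\lambda)$.*

*Proof.* There are four stages:

1. We formulate a stronger property, using counts that have one Bernoulli term for each factor.
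2. We show that if the property fails, some count matches all the probabilities $\Pr(B_v)$ but falls short of $\Pr(A)$.
3. We show that if the property holds, matching just one of these probabilities implies a linear inequality.
4. We average that inequality over one factor at a time.

### Stage 1: profiles and comparison counts

A *profile* is a vector $(g,f_0,\dots,f_d)\in[0,1]^{d+2}$ with
$$g\le f_v\le f_0\quad(1\le v\le d),\qquad \sum_{v=1}^d(f_0-f_v)\le k(f_0-g). \tag{A.1}$$
The indicators of $A,B_0,\dots,B_d$ at any point form a profile. So does any average of them.

Let $t=(t_0,\dots,t_d)\in[0,\infty)\times[0,1]^d$. Take independent variables $N\sim\text{Poisson}(t_0)$ and $\xi_v\sim\text{Bernoulli}(t_v)$, and put
$$T=N+\sum_{v=1}^d\xi_v,\qquad T_0=T,\qquad T_v=T-\xi_v\quad(v\ge1).$$
The support of each of these counts is an interval of integers. For any $\varphi$ of at most linear growth, the Bernoulli and Poisson formulas give
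$$\frac{\partial}{\partial t_v}\mathbb E\varphi(T)=\mathbb E[\varphi(T_v+1)-\varphi(T_v)],\qquad
\mathbb E[T\varphi(T)]=\sum_{v=0}^dt_v\,\mathbb E\varphi(T_v+1).$$

Given a profile, define the following functions of $t$:
$$F=\Pr(T\ge k+1),\qquad R_v=\Pr(T_v=k),\qquad r_v=f_v-\Pr(T_v\ge k),$$
$$G=\sum_{v=0}^dt_vr_v=\sum_{v=0}^dt_vf_v-\mathbb E[T\,\mathbf 1_{T\ge k+1}],$$
$$H=G+k(F-g)=\sum_{v=0}^dt_vf_v-kg-\mathbb E(T-k)_+ .$$
Their partial derivatives are
$$\partial_vF=R_v,\qquad \partial_vH=r_v,\qquad \partial_vG=r_v-kR_v. \tag{A.2}$$
Each $r_v$ is non-increasing in every coordinate of $t$. For $v\ge1$, it does not depend on $t_v$.

We need three boundary relations. For $v\ge1$, (A.1) gives
$$t_v=0\ \Longrightarrow\ r_v\le r_0, \tag{A.3}$$
$$t_v=1\ \Longrightarrow\ r_v=f_v-F\ge g-F. \tag{A.4}$$

For the third, let $W=\{v:t_v>0\}$ and suppose $t_0=0$. Then
$$\sum_{v\in W}\big[\Pr(T\ge k)-\Pr(T_v\ge k)\big]=\sum_{v\in W}\Pr(T=k,\ \xi_v=1)=k\big[\Pr(T\ge k)-F\big].$$
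Subtract this from $\sum_{v\in W}(f_0-f_v)\le k(f_0-g)$ to obtain
$$t_0=0\ \Longrightarrow\ \sum_{v\in W}r_v\ge(|W|-k)\,r_0+k(g-F). \tag{A.5}$$
Note also that $t_0=0$ and $F>0$ together imply $|W|\ge k+1$.

Call a profile *good* if
$$t\ne0\ \text{ and }\ G(t)\le0\quad\Longrightarrow\quad F(t)\ge g.$$
It suffices to prove that the profile $(\Pr(A),\Pr(B_0),\dots,\Pr(B_d))$ is good. Indeed, at $t=(\lambda,0,\dots,0)$ we have $G=\lambda[\Pr(B_0)-Q_k(\lambda)]\le0$ and $F=Q_{k+1}(\lambda)$.

### Stage 2: profiles that are not good

**Lemma 1.** *If a profile is not good, there is a $t$ with $r_0=r_1=\dots=r_d=0$ and $F<g$.*

*Proof.* Let $C=\{t\ne0:G(t)\le0\}$. Some point of $C$ has $F<g$, so $g>0$.

Every $t\in C$ has some $v$ with $r_v\le0$. For that $v$,
$$g\le f_v\le\Pr(T_v\ge k)\le\mathbb ET=\sum_ut_u.$$
So $C$ is bounded away from the origin, and is therefore closed. Also, $F\to1$ uniformly as $t_0\to\infty$. Hence $F$ attains its minimum on $C$, at a point $t$ with $F<g\le1$.

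At this point $F>0$, because $\mathbb E[T\mathbf 1_{T\ge k+1}]\ge\sum_vt_vf_v>0$. Since $0<F<1$ and $T-1\le T_v\le T$, each $T_v$ can take a value at most $k$ and a value at least $k$. Its support is an interval, so $R_v>0$ for every $v$.

It follows that $G(t)=0$. Otherwise, slightly lowering a positive coordinate would reduce $F$ within $C$.

Call $v$ *raisable* if $v=0$ or $t_v<1$. We claim that
$$u\in W\ \text{ and }\ v\text{ raisable}\quad\Longrightarrow\quad \frac{r_u}{R_u}\le\frac{r_v}{R_v}. \tag{A.6}$$
Suppose not. Raise $t_v$ at speed $1/R_v$ while lowering $t_u$ at speed $(1+\eta)/R_u$. By (A.2), $F$ has derivative $-\eta$, and $G$ has derivative
$$\frac{r_v}{R_v}-\frac{r_u}{R_u}-\eta\Big(\frac{r_u}{R_u}-k\Big).$$
For small $\eta>0$ both are negative, which contradicts minimality.

Suppose that $r_u>0$ for some $u\in W$. Since $G=0$, some $v\in W$ has $r_v<0$. By (A.6), this $v$ is not raisable. But then (A.4) gives $r_v\ge g-F>0$, a contradiction.

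So $r_u\le0$ throughout $W$, and $G=0$ forces $r_u=0$ throughout $W$. Now (A.6) gives $r_v\ge0$ for all $v\notin W$.

If $t_0=0$, then (A.5) yields
$$0\ge(|W|-k)\,r_0+k(g-F)>0,$$
which is impossible. Therefore $0\in W$ and $r_0=0$. Finally, (A.3) gives $r_v\le0$, and so $r_v=0$, for all $v\notin W$. ∎

### Stage 3: profiles that are good

**Lemma 2.** *If a profile is good and $r_v(t)=0$ for some $v\ge1$, then $H(t)\ge0$.*

*Proof.* We first show that, at any point $t'$,
$$F(t')=g\quad\Longrightarrow\quad H(t')=G(t')\ge0. \tag{A.7}$$
Suppose instead that $G(t')<0$. Then $F(t')>0$, and $G(st')<0$ for some $s\in(0,1)$. The count at $st'$ is obtained from the count at $t'$ by keeping each unit independently with probability $s$. This loses every unit with positive probability, so $F(st')<F(t')=g$. That contradicts goodness.

Now take $t$ as in the lemma. Since $r_v$ does not depend on $t_v$, (A.2) shows that $H$ is constant as $t_v$ ranges over $[0,1]$. At $t_v=1$ we have $F\ge g$, by (A.4). If $F\le g$ at $t_v=0$, then $F=g$ at some value of $t_v$, and (A.7) finishes the proof.

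Otherwise, replace $t_v$ by $0$. Then $F(t)>g$, and $r_0(t)\ge0$ by (A.3). Choose $t'$ to minimise $\sum_ut'_u$ over the non-empty compact set
$$\{t':\ 0\le t'\le t\text{ coordinatewise},\ \ F(t')\ge g,\ \ H(t')\le H(t)\}.$$
It is enough to show that $H(t')\ge0$. By (A.7), we may assume $F(t')>g$.

Every $u$ with $t'_u>0$ has $r_u(t')<0$. For if $r_u(t')\ge0$, then $r_u$ stays non-negative as $t'_u$ is lowered. By (A.2), $H$ does not increase, so a small decrease would contradict the choice of $t'$.

Since $r_0(t')\ge r_0(t)\ge0$, it follows that $t'_0=0$. Evaluate everything at $t'$, including $W$. Using $t'_u\le1$ and $r_u<0$ on $W$, and then (A.5), we obtain
$$H=\sum_{u\in W}t'_ur_u+k(F-g)\ \ge\ \sum_{u\in W}r_u+k(F-g)\ \ge\ (|W|-k)\,r_0\ \ge\ 0.\qquad∎$$

### Stage 4: induction over the factors

Fix $x_1,\dots,x_j$, and average the indicators of $A,B_0,\dots,B_d$ over $X_{j+1},\dots,X_d$. We show by downward induction on $j$ that every profile obtained in this way is good.

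For $j=d$, we have $g\in\{0,1\}$. The case $g=0$ is trivial. If $g=1$, then all $f_v=1$, and $G=\mathbb E[T\mathbf 1_{T\le k}]$. So $G\le0$ excludes the values $1,\dots,k$ from the support of $T$. For $t\ne0$, that support is an interval containing a positive integer. It therefore lies above $k$, and $F=1$.

Assume the claim for $j\ge1$, and fix $x_1,\dots,x_{j-1}$. By independence, the resulting profile is the average over $X_j$ of the profiles with $x_j$ also fixed. These are good by the induction hypothesis. They all have *the same entry $f_j$* as their average, because membership of $B_j$ does not depend on $x_j$.

Suppose the average is not good. Lemma 1 gives a point $t$ at which, for the average,
$$r_j=0\qquad\text{and}\qquad H=k(F-g)<0.$$
At this same $t$, each of the profiles being averaged also has $r_j=0$. By Lemma 2, each has $H\ge0$. For fixed $t$, $H$ is an affine function of the profile, so the average has $H\ge0$ too. This contradiction completes the induction.

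The case $j=0$ proves Proposition 2. ∎

### Deduction of Theorem 1

Let $Z_v(x)$ be the least grade obtainable by varying $x_v$ alone. Put
$$A=\{Z\ge k+1\},\qquad B_0=\{Z\ge k\},\qquad B_v=\{Z_v\ge k\}.$$
By A1, $A\subseteq B_v\subseteq B_0$. Membership of $B_v$ does not depend on $x_v$. If $x\in B_0\setminus B_v$, then $Z(x)=k$ and $v$ is critical at $x$. By A2, this happens for at most $k$ values of $v$.

Proposition 2 therefore gives $\lambda_{k+1}\le\lambda_k$ when $0<\lambda_k<\infty$. The cases $\lambda_k\in\{0,\infty\}$ are trivial. This proves (1) and the upper bound in (2).

For the converse, let $X_1,\dots,X_d$ be independent and uniform on $(0,d]$. For each non-empty set $S$ of factors, include the scenario with conditions $X_v\le\lambda_{|S|}$, $v\in S$. Because $(\lambda_j)$ is non-increasing, the grade is at least $j$ exactly when at least $j$ factors are at most $\lambda_j$. The number of such factors is Binomial$(d,\min\{1,\lambda_j/d\})$. Its probability of reaching $j$ tends to $Q_j(\lambda_j)$.

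For sharpness in (2), let $Z$ be a sum of $d$ independent Bernoulli$(s_d)$ variables, with $s_d$ chosen so that $\Pr(Z\ge a)=q$. By the Poisson limit theorem and monotonicity in $s_d$, we have $d\,s_d\to Q_a^{-1}(q)$. Hence $\Pr(Z\ge b)\to\Phi(q)$. ∎

## Appendix B. Statement and proof of Theorem 2

**Problem**: Maximise $\Pi$ over $\mathcal M$ subject to $Y=y$, and find the resulting classical and Bayesian claims.

**Solution**: For $0<y<\gamma w$, the supremum is $w\Phi(u)$, where $u=y/(\gamma w)$. The claims are (5) and (6).

*Proof.* We take the three parts in turn.

*Part (i).* Since $Q_j'(\lambda)=e^{-\lambda}\lambda^{j-1}/(j-1)!$, we have
$$\Phi'\big(Q_a(\lambda)\big)=\frac{(a-1)!}{(b-1)!}\,\lambda^{b-a}.$$
So $\Phi$ is increasing and convex, with $\Phi(0)=0$. In particular, $\Phi(q)/q$ is increasing.

Let regime $i$ have probability $w_i\ge w$ and near-miss probability $q_i$. Then $\sum_iw_iq_i\le y/\gamma=wu$, so every $q_i\le u$. Applying Theorem 1 within each regime gives
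$$\Pi\le\sum_iw_i\Phi(q_i)\le\frac{\Phi(u)}{u}\sum_iw_iq_i\le w\,\Phi(u).$$

For sharpness, use the Bernoulli sum at the end of Appendix A, with $q=u$, in a regime of probability $w$. If $w<1$, add a regime of probability $1-w\ge w$ in which all factors are zero. Let an accident occur exactly when $Z\ge b$. Flag each near miss with probability $\gamma$, and flag nothing else. Then $Y=y$, and $\Pi\to w\Phi(u)$ as $d\to\infty$.

Consequently, $Y\le y_p$ implies $\Pi\le p$. For every $y\in(y_p,\gamma w)$, some model has $Y=y$ and $\Pi>p$. Adding false alarms extends this to every $y\in(y_p,1]$.

*Part (ii).* By part (i), the supremum of the probability of a flag-free record, over models with $\Pi>p$, is $(1-y_p)^n$. Every test that accepts all such records has worst-case error at least this large. The test that accepts only those records has exactly this worst-case error. Requiring it to be at most $\alpha$ gives (5).

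*Part (iii).* This follows the two-point argument of [4]. Models with $y_l\le Y\le\epsilon$ satisfy $\Pi\le p$. They have prior mass $\theta$ and, since $L$ is unimodal, likelihood at least $L_1$. Models with $\Pi>p$ have $Y>y_p$. They have prior mass at most $1-\theta$ and likelihood at most $L_2$. Bayes' theorem gives (6) as a lower bound.

To approach it, put mass $\theta$ on a model with $Z\equiv0$ whose false-alarm probability is whichever of $y_l$ and $\epsilon$ attains $L_1$. Put mass $1-\theta$ on a model with $\Pi>p$ and $Y$ arbitrarily close to $\max\{y_p,K/n\}$. Such models exist by part (i). ∎
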